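# Short Proofs of the Approximation and Hardness Bounds for the Survivable Multi-Level Fat Tree Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ngo, Nguyen and Xu gave two approximation algorithms for the SURVIVABLE MULTI-LEVEL FAT TREE problem (SMFT), with ratios $\min\{\lceil L/2\rceil+1,\,2\log_2 n\}$ and $2\Delta_s+2$. Here $n$ is the number of nodes, $L$ is the largest number of edges on a path joining two terminals through Steiner nodes, and $\Delta_s$ is the largest number of Steiner neighbors of a terminal. They also showed that some constant ratio $c>1$ is NP-hard to achieve.**

**We give simpler proofs of all three theorems, for the same algorithms and within the same running times. Both terms of the first ratio follow from one recurrence on trees. The second ratio follows from the degree sum of a tree. Hardness follows from a direct reduction from vertex cover, and already holds with unit weights and $L=\Delta_s=2$.**

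Keywords: Access networks, Survivability, Approximation algorithms, Primal-dual method, Steiner trees.

## I. INTRODUCTION

An access network is usually a tree rooted at a central office, so one broken link disconnects every customer below it. A provider can guard against such failures by buying extra links. In a fat tree, however, a terminal may send its backup traffic only through terminals that are at least as close to the root as it is. Xu, Anshelevich and Chiang [2] formulated the resulting design problem, SMFT, and proved it **NP**-hard.

An instance consists of a graph $G=(V,E)$ with $n$ nodes, $m$ edges and non-negative edge weights $w$, together with a subtree $G_0=(T,E_0)$ rooted at $r$. The nodes in $T$ are *terminals*, and all others are *Steiner nodes*. The *level* $l_t$ of a terminal $t$ is the number of edges on its path $P_t$ to $r$ in $G_0$. A *backup path* for $t$ runs from $t$ to $r$, shares no edge with $P_t$, and visits no terminal of level greater than $l_t$. Put $E'=E-E_0$. A set $A\subseteq E'$ is *feasible* if $E_0\cup A$ contains a backup path for every terminal $t\ne r$. We seek a feasible set of minimum weight OPT. We assume that a feasible set exists and that isolated nodes have been discarded.

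An *arm* is a path between two distinct terminals whose internal nodes, if any, are Steiner nodes. An arm from $t$ to $u$ is a *$t$-arm* if $l_u\le l_t$. Let $L$ be the largest number of edges on an arm, and $\Delta_s$ the largest number of Steiner neighbors of a terminal.

Ngo, Nguyen and Xu [1] proved three main theorems about SMFT. We know of no later proof of any of them. This paper reproves them as follows.

- **Their combinatorial algorithm has ratio $\min\{\lceil L/2\rceil+1,2\log_2 n\}$** [1, Theorem III.3]. The original proof uses a path system with five inductive properties for the first term, and repeated Euler tours for the second. We use one inequality, applied at the center of a tree or at its centroid.
- **Their primal-dual algorithm has ratio $2\Delta_s+2$** [1, Theorem III.6]. The original proof runs an auxiliary algorithm that recolors nodes, spends credits, and maintains an invariant through three cases. We replace that algorithm by a degree count in a forest.
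- **Some ratio $c>1$ is NP-hard to achieve with unit weights, $L\le10$ and $\Delta_s\le3$** [1, Theorem IV.1]. We replace the satisfiability gadgets by the incidence graph of a vertex cover instance. This gives an exact formula for OPT, with $L=\Delta_s=2$.

Several ingredients come from earlier work. The algorithms and Proposition II.1 are from [1]. So are the private components, the step of chaining one terminal from each subtree, and the decomposition of an optimal solution into full trees, a standard device for Steiner problems. Lemma II.2 adds a bound on the number of leaves, which lets the same decomposition handle the primal-dual algorithm. The quantity $\lambda$ below is the cost of the greedy online Steiner tree algorithm, for which Imase and Waxman [3] proved a logarithmic bound. The primal-dual accounting and the use of degree counts follow Goemans and Williamson [4], [5]. Our reduction adapts the one of Bern and Plassmann [6] for Steiner trees. No result of [1] is assumed.

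Section II proves the two facts that the analyses share. Section III treats the algorithms, and Section IV proves hardness.

## II. THE STRUCTURE OF FEASIBLE SOLUTIONS

An edge set *serves* $t$ if it contains a $t$-arm. It serves a set of terminals if it serves each member. From now on, all arms are taken in $E'$.

**Proposition II.1** ([1]). *A set $A\subseteq E'$ is feasible if and only if it serves $T-\{r\}$.*

*Proof:* A backup path for $t$ cannot begin with an edge of $E_0$, because that edge lies on $P_t$ or leads to a child of $t$. Its initial segment, up to the next terminal, is therefore a $t$-arm in $A$.

For the converse, induct on the level, giving $r$ the trivial backup path. Let a $t$-arm in $A$ end at $v$, and let $u$ be the least common ancestor of $t$ and $v$. Since $v\ne t$ and $l_v\le l_t$, we have $l_u<l_t$. Follow the arm, then the tree path from $v$ to $u$, then a backup path for $u$. This walk visits no level greater than $l_t$, and its first two parts use no edge of $P_t$. Neither does the third, since it avoids $P_u$ and every other edge of $P_t$ has an end of level greater than $l_u$. So the walk contains a backup path for $t$. ∎

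A *full tree* is a tree with at least one edge whose leaves are exactly its terminals. Every leaf-to-leaf path in it is an arm. The next lemma allows loops at Steiner nodes and parallel edges.

**Lemma II.2.** *Suppose an edge set serves a set $B$ of terminals. Then it contains full trees, no two sharing an edge or a Steiner node, such that each member of $B$ is served by one of them, and their numbers of leaves $k_1,k_2,\ldots$ satisfy*
$$\sum_i (k_i-1)\le |B|.$$

*Proof:* Split every terminal into copies of degree one, one for each incident edge of the set. Each arm remains within one connected component. Assign each $t\in B$ to one component containing a $t$-arm.

Consider a component whose assigned set $R$ is nonempty. Let $t\in R$ have the least level, and let $u$ be the other end of a $t$-arm in the component. Choose in the component one copy of each member of $R\cup\{u\}$, and take a minimal connected subgraph containing these copies. It is a full tree with at most $|R|+1$ leaves. It joins $t$ to $u$ and the rest of $R$ to $t$, so it serves $R$. The sets $R$ partition $B$, which gives the inequality. ∎

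## III. APPROXIMATION ALGORITHMS

### A. The Combinatorial Algorithm

Algorithm CAA of [1] can be stated as follows.

1. For every two terminals joined by an arm, create a *link* whose weight is that of a lightest such arm. The link $tu$ *covers* $t$ if $l_u\le l_t$.
2. Find a minimum-weight set of links covering $T-\{r\}$.
3. Return the union of the corresponding arms.

Order the terminals by non-decreasing level, breaking ties arbitrarily. Let $H$ be any tree in $G$, with distances measured by $w$ inside $H$. For each terminal of $H$ except the first, take its distance to the nearest earlier terminal of $H$, and let $\lambda(H)$ be the sum of these distances. Let $\delta(H,s)$ be the distance from a node $s$ to the first terminal of $H$. Both quantities are $0$ if $H$ has no terminal. Note that $\delta(H,s)\le w(H)$.

**Lemma III.1.** *Let $H$ be a tree in $G$ with $|H|$ nodes.*

(i) *If every node of $H$ is within $h$ edges of the node $s$, then $\lambda(H)+\delta(H,s)\le(h+1)\,w(H)$.*

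(ii) *$\lambda(H)\le 2\log_2|H|\cdot w(H)$.*

*Proof:* We induct on $|H|$, the case $|H|=1$ being trivial. For any node $s$, let $H_1,H_2,\ldots$ be the components of $H-s$, and let $s_i$ be the neighbor of $s$ in $H_i$. We claim that
$$\lambda(H)+\delta(H,s)\le\sum_i\Big(\lambda(H_i)+2\delta(H_i,s_i)+2w(ss_i)\Big).\tag{1}$$

We may assume that $H$ has a terminal. List, in order, the first terminals of the $H_i$, together with $s$ if it is a terminal. Let $d_1,\ldots,d_p$ be their distances from $s$, so that $d_1=\delta(H,s)$. The unlisted terminals contribute at most $\sum_i\lambda(H_i)$ to $\lambda(H)$. Each listed terminal after the first can reach its predecessor in the list through $s$. The listed terminals therefore contribute at most
$$\sum_{j\ge2}(d_j+d_{j-1})\le 2\sum_j d_j-d_1.$$
Since $\sum_j d_j\le\sum_i(\delta(H_i,s_i)+w(ss_i))$, inequality (1) follows.

(i) Here $h\ge1$, and every node of $H_i$ is within $h-1$ edges of $s_i$. By induction, $\lambda(H_i)+\delta(H_i,s_i)\le h\,w(H_i)$. The $i$th term of (1) is thus at most $(h+1)w(H_i)+2w(ss_i)$. These bounds sum to at most $(h+1)w(H)$.

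(ii) Take $s$ to be a centroid, that is, a node with $|H_i|\le|H|/2$ for all $i$. Every tree has one [7]. By induction, $\lambda(H_i)\le(2\log_2|H|-2)\,w(H_i)$. The $i$th term of (1) is thus at most $2\log_2|H|\cdot w(H_i)+2w(ss_i)$. As $|H|\ge2$, these bounds sum to at most $2\log_2|H|\cdot w(H)$. ∎

**Theorem III.2.** *CAA returns a feasible set of weight at most $\alpha\cdot\mathrm{OPT}$, where $\alpha=\min\{\lceil L/2\rceil+1,\,2\log_2 n\}$. It can be run in $O(n^3)$ time, and hence within the bound $O(n^2(m+n\log n))$ of [1].*

*Proof:* The output is feasible by Proposition II.1, and it weighs no more than the chosen links. So it suffices to exhibit a cover of weight at most $\alpha\cdot\mathrm{OPT}$.

Apply Lemma II.2 to an optimal solution, with $B=T-\{r\}$. In each resulting tree $H$, link every leaf except the first to its nearest earlier leaf. These links weigh at most $\lambda(H)$, and they cover every leaf but possibly the first. If $H$ serves its first leaf, then the second leaf has the same level, so its link covers both. Hence the links from all the trees cover $B$.

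A longest path of $H$ is an arm, so a middle node of that path is within $\lceil L/2\rceil$ edges of every node of $H$. Lemma III.1 now gives $\lambda(H)\le\alpha\,w(H)$. The trees are edge-disjoint, so their weights sum to at most OPT. This proves the ratio.

Step 1 takes one $O(n^2)$ run of Dijkstra's algorithm per terminal, never continuing through another terminal. Step 2 splits by level, since each link covers terminals of only one level. For a given level, keep the links inside it, and redirect each terminal's lightest link to a smaller level, if there is one, to a common new node $z$. Attach a new leaf to $z$ at weight $0$. The task is now minimum-weight edge cover, which is solvable in time cubic in the number of nodes [8, Ch. 27]. The total time is $O(n^3)$. ∎

### B. The Primal-Dual Algorithm

*1) The Algorithm:* Fix $A\subseteq E'$. The *clusters* of $A$ are the components of $(V,A)-T$. A terminal $t\ne r$ is *blocked* if $A$ does not serve it. Let $B$ be the set of blocked terminals.

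For $t\in B$, a cluster is *private* to $t$ if an edge of $A$ joins it to $t$. The *moat* $M_t$ consists of $t$ and its at most $\Delta_s$ private clusters. The moats are disjoint, since an arm between two terminals serves at least one of them.

The *cut* $C_t$ consists of the edges of $E'$ that leave $M_t$ for a Steiner node or for a terminal of level at most $l_t$. It is disjoint from $A$, and every $t$-arm meets it on first leaving $M_t$. These are the cuts chosen in [1, Theorem III.6].

The algorithm keeps a dual variable for each pair $(t,C_t)$ that arises, initially $0$. The *load* of an edge is the sum of the variables whose cuts contain it. An edge is *tight* if its load equals its weight.

1. Start with $A=\emptyset$.
2. While $B\ne\emptyset$, raise the variables of the current pairs $(t,C_t)$, $t\in B$, at equal rates until an edge in one of these cuts is tight. Add that edge to $A$.
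3. Scan $A$ in reverse order of insertion, deleting each edge whose removal preserves feasibility. Return the remaining set $A'$.

(The tightness test printed in [1, Fig. 5] mentions only the current cuts. We read it as in the generic algorithm of [5] that the figure instantiates, where earlier variables also count.)

*2) The Approximation Ratio:* A *minimal augmentation* of $A$ is an inclusion-minimal set $D\subseteq E'-A$ such that $A\cup D$ is feasible. The next lemma replaces the credit scheme of [1]. Where that proof contracts whole moats, we contract only clusters. This preserves the arms, so Lemma II.2 still applies.

**Lemma III.3.** *Every minimal augmentation $D$ of $A$ satisfies*
$$\sum_{t\in B}|D\cap C_t|\le(2\Delta_s+2)\,|B|.$$

*Proof:* Contract each cluster to one Steiner node. For edge sets containing $A$, this does not change which terminals are served. Let $X$ be the set of contracted private clusters, so that $|X|\le\Delta_s|B|$.

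Apply Lemma II.2 to $A\cup D$ and $B$ in the contracted graph, and let $F$ be the union of the resulting trees. Then $A\cup F$ is feasible, so the minimality of $D$ gives $D\subseteq F$.

Suppose the $i$th tree has $k_i$ leaves and contains $x_i$ nodes of $X$. Over its internal nodes, the non-negative numbers $\deg(v)-2$ sum to $k_i-2$. Its leaves and its nodes in $X$ therefore have total degree at most $k_i+(k_i-2)+2x_i$. Since the moats are disjoint,
$$\sum_{t\in B}|D\cap C_t|\le\sum_{v\in B\cup X}\deg_F(v)\le\sum_i\big(2(k_i-1)+2x_i\big)\le2|B|+2|X|\le(2\Delta_s+2)|B|.$$
∎

**Theorem III.4.** *The primal-dual algorithm returns a feasible set of weight at most $(2\Delta_s+2)\cdot\mathrm{OPT}$. It can be run in $O(mn\log m)$ time.*

*Proof:* The cuts are nonempty because the instance is feasible. So each iteration adds a new edge, and Step 2 ends with a feasible set.

Let iteration $j$ start with edge set $A_j$, blocked set $B_j$ and cuts $C_t^j$, and let it raise the variables by $\varepsilon_j$. When Step 3 examines an edge outside $A_j$, all of $A_j\cup A'$ is still present. Hence $A'-A_j$ is a minimal augmentation of $A_j$. All edges of $A'$ are tight and $A_j\cap C_t^j=\emptyset$, so Lemma III.3 gives
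$$w(A')=\sum_j\varepsilon_j\sum_{t\in B_j}|A'\cap C_t^j|\le(2\Delta_s+2)\sum_j\varepsilon_j|B_j|.$$
An optimal solution meets every cut $C_t^j$, so its total load is at least $\sum_j\varepsilon_j|B_j|$. Loads never exceed weights, so this sum is at most OPT. This proves the ratio.

For the running time, divide Step 2 into at most $n$ phases, in each of which $B$ is constant. Compute $B$ and the moats in $O(m)$ time at the start of a phase, and extend the moats by graph search in $(V,A)$ as edges are added. The phase ends exactly when the search from some $t\in B$ reaches another moat, or another terminal of level at most $l_t$. Until then each node joins a moat at most once, so the rate at which an edge gains load changes at most twice. A heap of the times at which edges become tight thus handles a phase in $O(m\log m)$ time.

In Step 3, store for each cluster the list of terminals attached to it, with multiplicities. Store for each terminal the number of clusters and terminal-to-terminal edges through which it is served. These data decide feasibility. Deleting or restoring an edge at a terminal affects one list or one terminal-to-terminal edge, so the update takes $O(n)$ time. For any other edge, rebuild the data in $O(m)$ time. There are fewer than $n$ such edges, since each merged two clusters when it was added. Step 3 therefore takes $O(mn)$ time. ∎

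## IV. HARDNESS OF APPROXIMATION

The proof in [1] starts from the hardness of MAX-E3SAT(5). We start instead from a theorem of Alimonti and Kann [9]: *for some constant $\epsilon>0$, it is **NP**-hard to approximate minimum vertex cover within a factor $1+\epsilon$ on graphs of maximum degree at most three.*

**Theorem IV.1.** *For some constant $c>1$, approximating SMFT within a factor $c$ is **NP**-hard, even on instances with unit weights and $L=\Delta_s=2$.*

*Proof:* Let $J$ be a nonempty graph with maximum degree at most three and no isolated nodes. Suppose it has $p$ nodes, $q$ edges and minimum vertex cover size $\tau$. Then $q\le3\tau$ and $p\le4\tau$. Build the following instance, with all weights equal to $1$.

- The Steiner nodes are the nodes of $J$. The terminals are $r$, two nodes $a_v,b_v$ for each node $v$ of $J$, and a node $t_e$ for each edge $e$ of $J$.
- In $G_0$, every $a_v$ and $b_v$ is a child of $r$. The nodes $t_e$ form a single path hanging from one $b_v$, so they have distinct levels greater than $1$.
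- The set $E'$ consists of the edges $a_vb_v$ and $va_v$ for each $v$, and $vt_e$ whenever $v$ is an end of $e$.

No two Steiner nodes are adjacent, and $L=\Delta_s=2$.

Given a vertex cover $K$, take all edges $a_vb_v$, the edges $va_v$ for $v\in K$, and one edge from each $t_e$ to $K$. By Proposition II.1, this is a feasible set of size $p+q+|K|$.

Conversely, let $A$ be feasible. It contains every edge $a_vb_v$, which is the only $b_v$-arm. Let $K$ be the set of Steiner nodes that $A$ touches. Every $t_e$-arm passes through an end of $e$, so $K$ is a vertex cover. The neighbors of a node $v\in K$ in $A$ have distinct levels, so no arm of $A$ through $v$ serves the one of least level. As all $q$ terminals $t_e$ are served, $\sum_{v\in K}(\deg_A(v)-1)\ge q$. Hence
$$|A|=p+\sum_{v\in K}\deg_A(v)\ge p+q+|K|.$$

It follows that $\mathrm{OPT}=p+q+\tau\le8\tau$. Set $c=1+\epsilon/8$. If $|A|\le c\cdot\mathrm{OPT}$, then $|A|\le p+q+\tau+\epsilon\tau$, so the cover $K$ has size at most $(1+\epsilon)\tau$. ∎

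The bound $\Delta_s=2$ holds here for every terminal, including the root. In the construction of [1] the root has many Steiner neighbors, so the bound $\Delta_s\le3$ there applies to the other terminals.
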